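\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,esint}
\usepackage[margin=2.8cm]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\Om}{\Omega}
\newcommand{\one}{\mathbf 1}
\newcommand{\Phig}{\mathbf\Phi}
\newcommand{\Hn}{\mathcal H^{n-1}}
\newcommand{\LL}{\mathcal L}
\newcommand{\MM}{\mathcal M}
\DeclareMathOperator{\dive}{div}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\theoremstyle{remark}
\newtheorem{Rem}[Thm]{Remark}
\numberwithin{equation}{section}

\title{Quasiconvex Bulk and Surface Energies:\\ a short proof of partial regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We give a short and direct proof of a theorem of Carozza, Esposito and Lamberti on minimizers of
a two-phase quasiconvex energy of subquadratic growth with an anisotropic surface term. The
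proof shows that the deformation is of class $C^{1,\gamma}$, for every $\gamma<1$, on an open
set of full measure. It needs no closeness condition on the two bulk densities, and it is the
same for all growth exponents $p>1$.
\end{abstract}

\section{Introduction and statements}

Let $\Om\subset\R^n$, $n\ge2$, be bounded and open, and let $p>1$. We study the functional
\begin{equation}\label{I}
\mathcal I(v,A):=\int_\Om\big(F(Dv)+\one_A\,G(Dv)\big)\,dx+\Phig(A;\Om),
\qquad
\Phig(A;B):=\int_{B\cap\partial^*A}\Phi(x,\nu_A)\,d\Hn ,
\end{equation}
where $v\in W^{1,p}_{\rm loc}(\Om;\R^N)$ and $A\subset\Om$ is a set of finite perimeter, with
reduced boundary $\partial^*A$ and outer normal $\nu_A$. The densities $F,G$ belong to
$C^2(\R^{N\times n})$. We suppose that there are $L>0$ and, for each $M>0$, a constant
$\ell_M>0$ such that
\begin{gather}
0\le F(\xi),\,G(\xi)\le L(1+|\xi|^2)^{\frac p2},\label{A1}\tag{A1}\\
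\int_\Om\big[F(\xi+D\varphi)-F(\xi)\big]\,dx\ge
\ell_M\int_\Om|D\varphi|^2(1+|D\varphi|^2)^{\frac{p-2}2}\,dx
\quad\text{if }|\xi|\le M,\label{A2}\tag{A2}\\
\int_\Om\big[G(\xi+D\varphi)-G(\xi)\big]\,dx\ge0,\label{A3}\tag{A3}
\end{gather}
for all $\xi\in\R^{N\times n}$ and $\varphi\in C^1_c(\Om;\R^N)$. The surface density $\Phi$ is
any Borel function such that, for some $\Lambda\ge1$,
\begin{equation}\label{A4}\tag{A4}
\Lambda^{-1}\le\Phi(x,\nu)\le\Lambda\qquad\text{for }x\in\Om,\ |\nu|=1 .
\end{equation}
A pair $(u,E)$ is a \emph{local minimizer} of $\mathcal I$ if
\[
\int_O\big(F(Du)+\one_EG(Du)\big)\,dx+\Phig(E;O)\le
\int_O\big(F(Dv)+\one_AG(Dv)\big)\,dx+\Phig(A;O)
\]
whenever $O\Subset\Om$ is open, $v-u\in W^{1,p}_0(O;\R^N)$, and $A$ has finite perimeter and
satisfies $A\Delta E\Subset O$.

The scalar theory of these problems goes back to Ambrosio and Buttazzo \cite{AB} and Lin
\cite{Lin}. For a single quasiconvex phase, partial regularity is due to Evans \cite{Ev} and
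Acerbi and Fusco \cite{AF2} when $p\ge2$, and to Carozza, Fusco and Mingione \cite{CFM} when
$1<p<2$. Two quasiconvex phases were treated by Carozza, Fonseca and Passarelli di Napoli
\cite{CFP} for $p=2$, and by Carozza, Esposito and Lamberti for $p\ge2$ in \cite{CEL1} and for
$1<p<2$ in \cite{CEL2}.

In \cite{CEL2}, $F$ and $G$ both satisfy \eqref{A1} and \eqref{A2}, with constants $L_1,\ell_1$
and $L_2,\ell_2$ respectively (see Remark \ref{rem} on the dependence on $M$), and $\Phi$ is an
elliptic integrand satisfying \eqref{A4}. The main result, \cite[Theorem 1.2]{CEL2}, has two
parts. First, $u\in C^{1,\beta}$ on an open set of full measure, for some $\beta\in(0,1)$.
Second, under the closeness condition
\begin{equation}\label{H}\tag{H}
L_2<\ell_1+\ell_2 ,
\end{equation}
$u\in C^{1,\gamma}$ on such a set for all $\gamma\in(0,1/p')$, where $p'=p/(p-1)$. Both parts
are contained in the theorem below. As usual, H\"older continuity on an open set is understood
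locally.

\begin{Thm}\label{main}
Let $p>1$, assume \eqref{A1}--\eqref{A4}, and let $(u,E)$ be a local minimizer of
$\mathcal I$. There is an open set $\Om_0\subset\Om$ with $|\Om\setminus\Om_0|=0$ such that
$u\in C^{1,\gamma}(\Om_0;\R^N)$ for every $\gamma\in(0,1)$. Moreover, $\one_E$ is a.e.\
constant in a neighbourhood of each point of $\Om_0$.
\end{Thm}

The proof in \cite{CEL2} is a blow-up argument, carried out separately according to which phase
prevails. It uses Gehring's lemma, the Sobolev--Poincar\'e inequality of \cite{CFM}, and a
different excess for each part of the theorem. We prove a single decay estimate, directly and
without these tools. No regularity theorem for nonlinear problems is invoked. Three changes
make this possible.

First, our excess contains the \emph{volume} of the smaller phase instead of the perimeter. The
competitors $E\cup B_s$ and $E\setminus B_s$, familiar from density estimates and used in
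\cite{CEL2} to bound the perimeter, show that this volume decays superlinearly. The surface
energy plays no further role.

Second, the quasiconvexity inequality for $G$ survives the removal of a small set
(Lemma \ref{holes}). This gives one Caccioppoli inequality for both phases, by the argument of
\cite{Ev} and without \eqref{H}. The lemma rests on the Lipschitz truncation of Acerbi and Fusco
\cite{AF1}, with the usual pigeonhole choice of the level (see \cite{DMS}). A related truncation
of test maps appears in \cite[Lemma 2.1]{CKK}, where it serves to extend quasiconvex functions.

Third, we compare $u$ with its own mollification, so that Jensen's inequality replaces
compactness. This device comes from Schoen and Simon \cite{SS} and from Anzellotti and Giaquinta
\cite{AG}, who used it for minimizing currents and for convex integrals. For a direct treatment
of one quasiconvex phase by harmonic approximation, see \cite{GK,BGIK}.

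\section{Preliminaries}

We write $B_r(x)$ for open balls, omitting the centre when it is clear, and $(g)_{x,r}$ for the
mean of $g$ on $B_r(x)$. The letter $c$ stands for positive constants depending at most on
$n,N,p,F,G,\Lambda$ and on a bound $M$ for the matrix $\xi$ under consideration. Further
dependences are shown by subscripts.

For vectors and matrices we set, as in \cite{GK},
\[
W(z):=(1+|z|^2)^{\frac p2}-1,\qquad q:=\max\{2,p\}.
\]
The function $W$ is convex and increases with $|z|$. It is comparable to $|z|^2$ for $|z|\le1$
and to $|z|^p$ for $|z|\ge1$, hence to the integrand on the right of \eqref{A2}. It follows that
\begin{equation}\label{W1}
\begin{gathered}
W(tz)\le tW(z)\quad(0\le t\le1),\qquad W(tz)\le c\,t^qW(z)\quad(t\ge1),\\
W(z+z')\le c\big(W(z)+W(z')\big).
\end{gathered}
\end{equation}
Since $|z|\le c\,(W(z)^{1/2}+W(z))$, for every ball $B$ and every $\lambda\in[0,1]$ we also have
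\begin{equation}\label{W2}
\fint_BW(g)\,dx\le\lambda^2\quad\Longrightarrow\quad\fint_B|g|\,dx\le c\lambda .
\end{equation}

By scaling and density, \eqref{A2} and \eqref{A3} hold with $\R^n$ in place of $\Om$ for all
compactly supported $\varphi\in W^{1,p}(\R^n;\R^N)$. Let $H$ be either $F$ or $F+G$. It is
classical (see \cite[Chapter 5]{Gi}) that quasiconvexity makes $F$ and $G$ convex along rank-one
lines, and that \eqref{A2}, \eqref{A3} imply the Legendre--Hadamard condition
\begin{equation}\label{LH}
D^2H(\xi)(b\otimes\nu)\cdot(b\otimes\nu)\ge2\ell_M|b|^2|\nu|^2
\qquad(|\xi|\le M,\ b\in\R^N,\ \nu\in\R^n).
\end{equation}
In particular $\pm DF(z)\cdot e\le F(z\pm e)-F(z)$ for each matrix $e$ of the standard basis,
and likewise for $G$. Thus \eqref{A1} gives $|DF(z)|+|DG(z)|\le c(1+|z|)^p$. For $|\xi|\le M$,
$\delta>0$ and all $z$, we then have
\begin{align}
|H(\xi+z)-H(\xi)-DH(\xi)\cdot z|&\le c\,W(z),\label{T1}\\
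|DH(\xi+z)-DH(\xi)-D^2H(\xi)z|&\le\delta|z|+c_\delta W(z),\label{T2}\\
G(\xi+z)+|DG(\xi+z)|&\le c\,(1+W(z)).\label{T3}
\end{align}
Indeed, as in \cite{AF2}, for small $|z|$ the first two bounds follow from Taylor's formula and
the uniform continuity of $D^2H$ on bounded sets. For $|z|\ge d>0$ they follow from the growth
bounds, because there $(1+|z|)^p\le c_dW(z)$. The third is immediate from the growth bounds.

\begin{Rem}\label{rem}
In \cite{CEL2} the constants $\ell_1,\ell_2$ are written as independent of $\xi$. For $p<2$ this
should not be taken literally: by \eqref{LH}, $F$ would grow quadratically along rank-one lines,
against \eqref{A1}. The customary condition, as in \cite{CFM}, has the weight
$(1+|\xi|^2+|D\varphi|^2)^{(p-2)/2}$, and it holds for $F(\xi)=(1+|\xi|^2)^{p/2}$. Both versions
imply \eqref{A2}, so Theorem \ref{main} covers either reading.
\end{Rem}

The next lemma is the classical interior estimate for systems with constant coefficients. We
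include a proof for completeness.

\begin{Lem}\label{linear}
Let $|\xi|\le M$ and $\LL v:=\dive(D^2H(\xi)Dv)$. Every
$v\in C^\infty(\overline{B_{3/4}};\R^N)$ satisfies
\[
\sup_{B_{1/2}}\big(|Dv|+|D^2v|\big)\le
c\big(\|Dv\|_{L^1(B_{3/4})}+\|\LL v\|_{C^n(\overline{B_{3/4}})}\big).
\]
\end{Lem}

\begin{proof}
Let $\|\cdot\|_k$ be the norm of $W^{k,2}(\R^n)$, $k\in\mathbb Z$. By \eqref{LH} and the Fourier
transform, $\|g\|_{k+1}\le c(\|\LL g\|_{k-1}+\|g\|_{k-1})$ for $g\in C_c^\infty(\R^n;\R^N)$.
Take $\eta_{-n},\dots,\eta_{n+2}\in C_c^\infty(B_{3/4})$, all equal to $1$ on $B_{1/2}$, with
$\eta_k=1$ near the support of $\eta_{k+1}$. The difference $\LL(\eta_{k+1}v)-\eta_{k+1}\LL v$
is a first order operator with $C_c^\infty$ coefficients applied to $\eta_kv$. Hence
\[
\|\eta_{k+1}v\|_{k+1}\le c\big(\|\LL v\|_{C^n(\overline{B_{3/4}})}+\|\eta_kv\|_k\big),
\qquad -n\le k\le n+1 .
\]
We may assume that $v$ has mean zero on $B_{3/4}$. The claim then follows from the embeddings
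$W^{n+2,2}\subset C^2$ and $L^1\subset W^{-n,2}$ and from Poincar\'e's inequality.
\end{proof}

We now show that a small set can be removed from the domain of integration in \eqref{A3}.

\begin{Lem}\label{holes}
Let $|\xi|\le M$ and $\varepsilon>0$. For every set $Z\subset\R^n$ of finite measure and every
compactly supported $\varphi\in W^{1,p}(\R^n;\R^N)$,
\[
\int_{\R^n\setminus Z}\big[G(\xi+D\varphi)-G(\xi)\big]\,dx\ge
-\varepsilon\int_{\R^n}W(D\varphi)\,dx-c_\varepsilon|Z| .
\]
\end{Lem}

\begin{proof}
By density we may take $\varphi\in C_c^\infty$. We use two standard facts about the
Hardy--Littlewood maximal operator $\MM$ (see \cite[Section I]{AF1}): it is bounded on
$L^p(\R^n)$, and
\begin{equation}\label{max}
|\varphi(x)-\varphi(y)|\le c\,|x-y|\big(\MM|D\varphi|(x)+\MM|D\varphi|(y)\big)
\qquad(x,y\in\R^n).
\end{equation}
Put $g:=\MM(|D\varphi|\one_{\{|D\varphi|>1\}})$, so that $\int g^p\,dx\le c\int W(D\varphi)\,dx$.
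For $t\ge1$ the set $K_t:=\{g>t\}$ is bounded, and outside it $\MM|D\varphi|\le1+g\le2t$. By
\eqref{max}, the restriction of $\varphi$ to $\R^n\setminus K_t$ extends to a $ct$-Lipschitz map
$\varphi_t$ on $\R^n$. This map has compact support, and $D\varphi_t=D\varphi$ a.e.\ outside
$K_t$. Since $G\ge0$ and $G(\xi+D\varphi_t)\le ct^p$, almost everywhere
\[
G(\xi+D\varphi_t)-G(\xi)\le
\one_{\R^n\setminus Z}\big[G(\xi+D\varphi)-G(\xi)\big]+c\,t^p\,\one_{Z\cup K_t}.
\]
The left-hand side has nonnegative integral by \eqref{A3}. Therefore
\[
\int_{\R^n\setminus Z}\big[G(\xi+D\varphi)-G(\xi)\big]\,dx\ge-c\,t^p|K_t|-c\,t^p|Z| .
\]
For any $T>1$ we have $\int_1^Tt^p|K_t|\,\frac{dt}t\le\frac1p\int g^p\,dx$. Hence some
$t\in[1,T]$ satisfies
\[
t^p|K_t|\le\frac c{\log T}\int_{\R^n}W(D\varphi)\,dx .
\]
We use this $t$, with $T$ large in terms of $\varepsilon$ and $c$, and bound $t^p|Z|$ by
$T^p|Z|$.
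\end{proof}

\subsection{Sets of finite perimeter and anisotropic surface energies}

Let $E$ have finite perimeter in $\Om$. We call $E$ and $\Om\setminus E$ the two \emph{phases}.
Given a phase $S$ and concentric balls $B_s\Subset B_r\Subset\Om$, we remove $S$ from $B_s$ by
setting
\[
E_s:=E\setminus B_s\quad\text{if }S=E,\qquad E_s:=E\cup B_s\quad\text{if }S=\Om\setminus E .
\]
In both cases $E_s\Delta E=S\cap B_s$. The formulas for the Gauss--Green measures of
intersections, differences and unions \cite[Theorem 16.3]{Ma}, together with \eqref{A4}, give
for a.e.\ $s\in(0,r)$
\begin{align}
P(S\cap B_s,\R^n)&=P(E,B_s)+\Hn(S\cap\partial B_s),\label{P1}\\
\Phig(E_s;B_r)&\le\Phig(E;B_r\setminus B_s)+\Lambda\,\Hn(S\cap\partial B_s),\label{P2}
\end{align}
where $P$ denotes the perimeter. We shall also use the isoperimetric inequality
$|A|^{\frac{n-1}n}\le c\,P(A,\R^n)$ for bounded sets $A$.

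\section{Decay Estimates}

From now on $(u,E)$ is a local minimizer and \eqref{A1}--\eqref{A4} are in force. For a phase
$S$ and a matrix $\xi$, define the excess
\[
U_S(x_0,r,\xi):=\fint_{B_r(x_0)}\big[W(Du-\xi)+\one_S\big]\,dx .
\]
Let $H$ be the bulk density outside $S$, that is, $H:=F$ if $S=E$ and $H:=F+G$ if
$S=\Om\setminus E$. With the upper sign in the first case and the lower sign in the second,
\begin{equation}\label{split}
F+\one_EG=H\pm\one_SG .
\end{equation}

\begin{Prop}\label{decay}
For every $M>0$ there is $c_*>0$ with the following property. For each $\tau\in(0,\frac14)$
there is $\varepsilon_0\in(0,1]$ such that, if $S$ is a phase, $B_r(x_0)\Subset\Om$, $r\le1$,
and
\[
|\xi|\le M,\qquad\lambda^2:=U_S(x_0,r,\xi)\le\varepsilon_0\quad(\lambda\ge0),
\]
then some matrix $\xi'$ satisfies
\[
|\xi'-\xi|\le c_*\lambda\qquad\text{and}\qquad U_S(x_0,\tau r,\xi')\le c_*\tau^2\lambda^2 .
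\]
\end{Prop}

\begin{proof}
All balls are centred at $x_0$. The constants $c$ do not depend on $\tau$.

\medskip
\noindent\textbf{Step 1.} \emph{An estimate for the volume of $S$.}
Since $\int_{r/2}^r\Hn(S\cap\partial B_s)\,ds\le|S\cap B_r|\le cr^n\lambda^2$, we can pick
$s\in(r/2,r)$ for which \eqref{P1} and \eqref{P2} hold and
$\Hn(S\cap\partial B_s)\le cr^{n-1}\lambda^2$. Compare $(u,E)$ with $(u,E_s)$ in $B_r$. By
\eqref{A4}, \eqref{P2}, \eqref{T3} and $r\le1$,
\[
\Lambda^{-1}P(E,B_s)\le\Phig(E;B_s)\le
\Lambda\,\Hn(S\cap\partial B_s)+\int_{S\cap B_s}G(Du)\,dx\le c\,r^{n-1}\lambda^2 .
\]
Now \eqref{P1} and the isoperimetric inequality give
\begin{equation}\label{vol}
|S\cap B_{r/2}|\le|S\cap B_s|\le c\,r^n\lambda^{\frac{2n}{n-1}} .
\end{equation}

In the remaining steps we use only \eqref{vol} and the fact that $u$ minimizes the bulk energy
when $E$ is kept fixed. These properties and the excess are preserved when $u$ and $E$ are
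replaced by $u(x_0+r\,\cdot)/r$ and $(E-x_0)/r$. We may therefore assume that $x_0=0$ and $r=1$.

\medskip
\noindent\textbf{Step 2.} \emph{A Caccioppoli inequality.}
We claim that every affine map $a$ whose gradient $\xi'$ has norm at most $M+1$ satisfies
\begin{equation}\label{cacc}
\int_{B_\tau}W(Du-\xi')\,dx\le cJ,\qquad\text{where }
J:=\int_{B_{2\tau}}\Big[W\Big(\frac{u-a}\tau\Big)+\one_S\Big]\,dx .
\end{equation}
Set $h:=u-a$ and
\[
f(x,z):=F(\xi'+z)-F(\xi')+\one_E(x)\big[G(\xi'+z)-G(\xi')\big]-DH(\xi')\cdot z .
\]
By \eqref{split}, \eqref{T1} and \eqref{T3},
\begin{equation}\label{f}
f(x,0)=0,\qquad|f(x,z)|\le c\big(W(z)+\one_S(x)\big).
\end{equation}
For $\tau\le s<t\le2\tau$, take $\eta\in C_c^\infty(B_t;[0,1])$ with $\eta=1$ on $B_s$ and
$|D\eta|\le2/(t-s)$, and put $\varphi:=\eta h$. Since $\int D\varphi\,dx=0$, condition
\eqref{A2} gives, for some $\ell=\ell(p,\ell_{M+1})>0$,
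\begin{equation}\label{coerc}
\begin{aligned}
\int_{B_t}f(x,D\varphi)\,dx
&\ge\ell\int_{B_t}W(D\varphi)\,dx+\int_{E\cap B_t}\big[G(\xi'+D\varphi)-G(\xi')\big]\,dx\\
&\ge\frac\ell2\int_{B_t}W(D\varphi)\,dx-c\,|S\cap B_t| .
\end{aligned}
\end{equation}
If $S=E$, the last inequality holds because $G\ge0$. If $S=\Om\setminus E$, it is
Lemma \ref{holes} with $Z=S\cap B_t$ and $\varepsilon=\ell/2$.

Comparing $(u,E)$ with $(u-\varphi,E)$, we get
$\int_{B_t}f(x,Dh)\,dx\le\int_{B_t}f(x,Dh-D\varphi)\,dx$. Together with \eqref{coerc}, this
yields
\[
\frac\ell2\int_{B_s}W(Dh)\,dx\le
\int_{B_t}\big[f(x,D\varphi)-f(x,Dh)+f(x,Dh-D\varphi)\big]\,dx+c\,|S\cap B_t| .
\]
The integrand on the right vanishes on $B_s$. On $B_t\setminus B_s$, both $|D\varphi|$ and
$|Dh-D\varphi|$ are at most $|Dh|+2|h|/(t-s)$. By \eqref{f} and \eqref{W1}, the function
$\psi(s):=\int_{B_s}W(Dh)\,dx$ therefore satisfies
\[
\psi(s)\le c\big(\psi(t)-\psi(s)\big)+c\Big(\frac\tau{t-s}\Big)^qJ,
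\qquad\text{that is,}\qquad
\psi(s)\le\theta\psi(t)+\theta\Big(\frac\tau{t-s}\Big)^qJ,
\]
with $\theta:=c/(c+1)<1$. Fix $\kappa\in(\theta^{1/q},1)$ and apply this along the radii
$(2-\kappa^j)\tau$, $j\ge0$. Since $\psi$ is bounded, we obtain
$\psi(\tau)\le(1-\kappa)^{-q}J\sum_{j\ge0}(\theta\kappa^{-q})^j$, which is \eqref{cacc}.

\medskip
\noindent\textbf{Step 3.} \emph{Bounds for a mollification.}
Put
\[
w(x):=u(x)-\xi x,\qquad\sigma:=\tau^{n+3},\qquad\delta:=\sigma^{2n+1}.
\]
By \eqref{W2}, $\|Dw\|_{L^1(B_1)}\le c\lambda$. The growth of $DF$ and $DG$ allows us to
differentiate the bulk energy along $C_c^\infty$ variations, so that
$\dive\big(DH(Du)\pm\one_SDG(Du)\big)=0$ in $B_1$ in the sense of distributions. With $\LL$ as
in Lemma \ref{linear}, this equation reads
\[
\LL w=\dive R,\qquad R:=DH(\xi)+D^2H(\xi)Dw-DH(\xi+Dw)\mp\one_SDG(\xi+Dw).
\]
By \eqref{T2} and \eqref{T3}, $|R|\le\delta|Dw|+c_\delta\big(W(Dw)+\one_S\big)$. Hence
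\[
\|R\|_{L^1(B_1)}\le c\,\delta\lambda+c_\delta\lambda^2\le c\,\delta\lambda ,
\]
provided that $\varepsilon_0$ is so small that $c_\delta\sqrt{\varepsilon_0}\le\delta$.

Let $v:=w*\rho_\sigma$, where $\rho_\sigma\ge0$ is the standard mollifier supported in
$\overline{B_\sigma}$. Since $\sigma<1/4$, the map $v$ is smooth on $\overline{B_{3/4}}$, and
there $\LL v=\dive(R*\rho_\sigma)$. The derivatives of $\rho_\sigma$ of order at most $n+1$ are
bounded by $c\sigma^{-2n-1}=c/\delta$. It follows that
$\|\LL v\|_{C^n(\overline{B_{3/4}})}\le c\lambda$. We also have
$\|Dv\|_{L^1(B_{3/4})}\le\|Dw\|_{L^1(B_1)}\le c\lambda$, so Lemma \ref{linear} gives
\begin{equation}\label{C2}
\sup_{B_{1/2}}\big(|Dv|+|D^2v|\big)\le c\lambda .
\end{equation}
Moreover, for a.e.\ $x\in B_{1/2}$,
\[
|w(x)-v(x)|\le\sigma\int_{B_\sigma}\int_0^1|Dw(x-ty)|\,\rho_\sigma(y)\,dt\,dy .
\]
By Jensen's inequality, Fubini's theorem and the first inequality in \eqref{W1},
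\begin{equation}\label{jensen}
\int_{B_{1/2}}W\Big(\frac{w-v}\tau\Big)\,dx\le\int_{B_1}W\Big(\frac\sigma\tau Dw\Big)\,dx
\le\frac\sigma\tau\int_{B_1}W(Dw)\,dx\le c\,\tau^{n+2}\lambda^2 .
\end{equation}

\medskip
\noindent\textbf{Step 4.} \emph{Conclusion.}
Let $\xi':=\xi+Dv(0)$ and $a(x):=v(0)+\xi'x$. Then
\[
u-a=(w-v)+\tilde v,\qquad\text{where }\tilde v(x):=v(x)-v(0)-Dv(0)x .
\]
By \eqref{C2}, $|\xi'-\xi|\le c\lambda$, and $|\tilde v|\le c\tau^2\lambda$ on
$B_{2\tau}\subset B_{1/2}$. We decrease $\varepsilon_0$ so that $c\lambda\le1$ in these two
bounds. Then $|\xi'|\le M+1$, and $W(\tilde v/\tau)\le c\tau^2\lambda^2$ on $B_{2\tau}$.
Combining \eqref{cacc}, \eqref{W1}, \eqref{jensen} and \eqref{vol}, we find
\[
U_S(0,\tau,\xi')\le\frac c{\tau^n}\int_{B_{2\tau}}
\Big[W\Big(\frac{w-v}\tau\Big)+W\Big(\frac{\tilde v}\tau\Big)+\one_S\Big]\,dx
\le c\,\tau^2\lambda^2+c\,\tau^{-n}\lambda^{\frac{2n}{n-1}} .
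\]
The last term is at most $c\tau^2\lambda^2$ once $\varepsilon_0\le\tau^{(n+2)(n-1)}$.
\end{proof}

\section{Proof of the Main Theorem}

It remains to iterate Proposition \ref{decay} in the standard way.

\begin{Lem}\label{iter}
For every $\gamma\in(0,1)$ and every matrix $\xi_0$ there are $\varepsilon_1,C>0$ such that, if
$S$ is a phase, $B_r(x)\Subset\Om$, $r\le1$ and $U_S(x,r,\xi_0)\le\varepsilon_1$, then
\begin{equation}\label{camp}
\fint_{B_s(x)}\big[\,|Du-(Du)_{x,s}|+\one_S\big]\,dy\le C\Big(\frac sr\Big)^\gamma
\qquad\text{for }0<s\le r .
\end{equation}
\end{Lem}

\begin{proof}
Let $c_*$ correspond to $M:=|\xi_0|+1$. Choose $\tau\in(0,\frac14)$ with
$c_*\tau^2\le\tau^{2\gamma}$, and then $\varepsilon_1\le\varepsilon_0$ with
$c_*\sqrt{\varepsilon_1}\le1-\tau^\gamma$. We construct matrices $\xi_k$ such that
\[
|\xi_k-\xi_0|\le1-\tau^{k\gamma},\qquad U_S(x,\tau^kr,\xi_k)\le\tau^{2k\gamma}\varepsilon_1 .
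\]
These bounds hold for $k=0$. If they hold for $k$, then $|\xi_k|\le M$, and
Proposition \ref{decay} applies in $B_{\tau^kr}(x)$. It provides $\xi_{k+1}$ satisfying the
second bound and $|\xi_{k+1}-\xi_k|\le\tau^{k\gamma}(1-\tau^\gamma)$, which gives the first.

Now let $\tau^{k+1}r<s\le\tau^kr$. By \eqref{W2}, the left-hand side of \eqref{camp} is at most
\[
\tau^{-n}\fint_{B_{\tau^kr}(x)}\big[2|Du-\xi_k|+\one_S\big]\,dy
\le c\,\tau^{-n}\tau^{k\gamma}\le c\,\tau^{-n-1}\Big(\frac sr\Big)^\gamma .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Define
\[
\Om_0:=\Big\{x\in\Om:\ \lim_{r\to0}U_S(x,r,\xi)=0\text{ for some phase $S$ and some matrix }
\xi\Big\}.
\]
Since $W(z)\le c(|z|+|z|^p)$, this set contains every $L^p$-Lebesgue point of $Du$ at which $E$
has density $0$ or $1$. Hence $|\Om\setminus\Om_0|=0$.

Fix $\gamma\in(0,1)$ and $x_0\in\Om_0$, with corresponding phase $S$ and matrix $\xi_0$. Let
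$\varepsilon_1$ be given by Lemma \ref{iter}. Choose $r\le1$ such that $B_{2r}(x_0)\Subset\Om$
and $U_S(x_0,2r,\xi_0)\le2^{-n}\varepsilon_1$. For every $x\in B_r(x_0)$ we then have
$U_S(x,r,\xi_0)\le\varepsilon_1$, so \eqref{camp} holds.

By Campanato's criterion \cite[Theorem 2.9]{Gi}, the bound \eqref{camp} on the mean oscillation
implies that $Du$ is $\gamma$-H\"older continuous in $B_{r/2}(x_0)$. The same bound shows that
$S$ has density $0$ at every point of $B_r(x_0)$, so $|S\cap B_r(x_0)|=0$ by Lebesgue's density
theorem. These two facts give $B_{r/2}(x_0)\subset\Om_0$. Thus $\Om_0$ is open, $\one_E$ is
a.e.\ constant near each of its points, and $u\in C^{1,\gamma}(\Om_0;\R^N)$. Since $\Om_0$ does
not depend on $\gamma$, the proof is complete.
\end{proof}

\end{document}
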